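\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\ba}{\bm a}
\newcommand{\bp}{\bm p}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
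\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sL}{\mathscr L}
\newcommand{\sd}{\mathsf d}
\newcommand{\sP}{\mathsf P}
\newcommand{\sS}{\mathsf S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\diag}{D_{\mathrm{diag}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title[Mean field expansions of the Nash system]{Exponentially accurate mean field expansions of the Nash system for analytic games of controls on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the solution of the $N$-player Nash system has a complete asymptotic expansion in powers of $1/(N-1)$ around the solution of the master equation. A suitable truncation approximates the equilibrium values and their gradients with an error of order $e^{-cN}$. The games are posed on the torus, with non-degenerate idiosyncratic noise, a common noise of constant intensity, and interaction through states and controls. The data are regular, strongly monotone in the controls, and real analytic in the control and measure variables; only finitely many derivatives in the state are needed. The result holds on any time interval on which the master equation has a classical solution, and so for every horizon if the data are Lasry--Lions monotone. The coefficients grow at most factorially, and this growth can occur. As a consequence, up to an error $\delta$ and uniformly in $N$, the equilibrium values are explicit linear combinations of those of the \emph{sub-games with $O(\log(1/\delta))$ players}. This number of players is of optimal order.
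\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection*{The Nash system and the master equation}
Consider $N$ players on $\T^d=\R^d/2\pi\mathbb Z^d$. Player $i$ uses a feedback control $\alpha^i_t=\alpha^i(t,\bm X_t)$, and has state and cost
\[
dX^i_t=\alpha^i_t\,dt+\sqrt2\,dW^i_t+\sqrt{2\sigma_0}\,dW^0_t,\qquad
\E\Big[\int_0^TL\big(X^i_t,\alpha^i_t,m^{N,-i}_{\bm X_t,\bm\alpha_t}\big)dt+G\big(X^i_T,m^{N,-i}_{\bm X_T}\big)\Big].
\]
Here $\sigma_0\ge0$, the $W^i$ are independent Brownian motions, and $m^{N,-i}_{\bm z}=\frac1{N-1}\sum_{j\ne i}\delta_{z^j}$. Let $\ba^N(\bx,\bp)$ be the solution $\ba$ of the static equilibrium conditions
\begin{equation}\label{staticN}
D_aL\big(x^i,a^i,m^{N,-i}_{\bx,\ba}\big)+p^i=0,\qquad i=1,\dots,N.
\end{equation}
Closed-loop equilibria are described by the Nash system
\begin{equation}\label{nash}
\begin{cases}
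\displaystyle \partial_tu^{N,i}+\sum_j\Delta_ju^{N,i}+\sigma_0\sum_{j,k}\tr(D_{jk}u^{N,i})+L\big(x^i,a^i,m^{N,-i}_{\bx,\ba}\big)+\sum_ja^j\cdot D_ju^{N,i}=0,\\
\ba=\ba^N(\bx,\diag\bm u^N),\qquad u^{N,i}(T,\bx)=G\big(x^i,m^{N,-i}_{\bx}\big),
\end{cases}
\end{equation}
where $\diag\bm u^N=(D_1u^{N,1},\dots,D_Nu^{N,N})$.

As $N\to\infty$ one arrives at a mean field game of controls (MFGC). Put $H(x,p,\mu)=\sup_a\{-a\cdot p-L(x,a,\mu)\}$, and let $\Phi(\nu)$ be the solution $\mu$ of
\begin{equation}\label{staticMF}
\mu=\big((x,p)\mapsto(x,-D_pH(x,p,\mu))\big)_\#\nu .
\end{equation}
The master equation for $U(t,x,m)$ is
\begin{equation}\label{ME}\tag{ME}
\partial_tU+\sL U-H(x,D_xU,\mu)-\int D_pH\big(y,D_xU(t,y,m),\mu\big)\cdot D_mU(t,x,m,y)\,m(dy)=0,
\end{equation}
with $U(T)=G$ and $\mu=\Phi((\mathrm{Id},D_xU(t,\cdot,m))_\#m)$. The two noises contribute
\[
\sL U=\Delta_xU+\int\dv_yD_mU\,m(dy)+\sigma_0\,\Delta_b\big[U(t,x+b,\tau_bm)\big]_{b=0},
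\]
where $\tau_b$ is translation by $b$.

The purpose of \eqref{ME} is the approximation $u^{N,i}(t,\bx)\approx U(t,x^i,m^{N,-i}_{\bx})$, whose error is in general of order $1/N$. This is also the size of the influence of one player on another, so the strategic effects of that influence lie beyond it. We ask how much of the finite game can be recovered from objects that do not depend on $N$.

\subsection*{One equation for all $N$}
Jackson and M\'esz\'aros \cite{JM} recently constructed $U$ from the bottom up. For displacement semi-monotone data they showed that the derivatives of $\ba^N$ and $u^{N,i}$, up to order three, scale like those of smooth functions of an empirical measure, and they obtained $U$ by compactness. This suggests that the Nash systems, together with their static maps $\ba^N$, are restrictions of a single equation on the space of measures with a parameter $\eps=1/(N-1)$. For $L=\frac12|a|^2+F(x,m)$ that equation is
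\begin{equation}\label{model}
\begin{split}
\partial_tV+\sL V&+\eps\int\tr D_{mm}V(t,x,m,y,y)\,m(dy)-\tfrac12|D_xV|^2+F\\
&-\int D_xV\big(t,y,m+\eps(\delta_x-\delta_y)\big)\cdot D_mV(t,x,m,y)\,m(dy)=0 .
\end{split}
\end{equation}
It is a singular perturbation of \eqref{ME}, and it evaluates $V$ at signed measures. Its second order part is the Dean--Kawasaki generator, which defines a process only for integer $1/\eps$ and empirical initial data \cite{KLR}. We solve it up to an error $e^{-c/\eps}$.

\subsection*{Related literature}\ \par
\noindent\textit{The convergence problem.} The rate $1/N$ for the Nash system is due to Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL}, for monotone games on the torus without interaction through the controls. It leads to a central limit theorem and to large deviations \cite{DLR1,DLR2}. Estimates that avoid the master equation are given in \cite{CJR}. For MFGC, equilibrium trajectories converge at the rate of empirical measures \cite{LT,JM25}, and \eqref{ME} is solved in \cite{JM}; see also \cite{LLMS}. We are not aware of an expansion beyond the leading term for a general class of nonlinear Nash systems, even without interaction through the controls.

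\smallskip
\noindent\textit{Particle systems without strategic behavior.} Expansions of any fixed order in $1/N$ are known for such systems \cite{PP,CST,HR}. The closest work is that of Chassagneux, Szpruch and Tse \cite{CST}. They iterate the diagonal term $\eps\int\tr D_{mm}V\,dm$ in a linear Kolmogorov equation on the space of measures, and they use the result for extrapolation in the number of particles. Here the equation is nonlinear and nonlocal, its drift depends on the unknown, and the order of the expansion is proportional to $N$.

\subsection*{Main results and the ideas of the proof}
The precise statements are Theorems \ref{thm.main} and \ref{thm.sub} and Proposition \ref{prop.sharp}.

\begin{theorem}[Informal summary]
Suppose that the data are regular, strongly monotone in the controls, and analytic in the control and measure variables. Suppose also that \eqref{ME} has a classical solution on $[0,T]$, as it does for every $T$ under Lasry--Lions monotonicity.
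\begin{enumerate}
\item There are functions $U_0=U,U_1,U_2,\dots$, independent of $N$, and $c>0$ such that
\[
u^{N,i}(t,\bx)=\sum_{k<\lfloor cN\rfloor}\frac{U_k(t,x^i,m^{N,-i}_{\bx})}{(N-1)^k}+O(e^{-cN}),
\]
uniformly and together with first derivatives in $\bx$.
\item Up to an error $\delta$, both $U$ and the values of all larger games are explicit linear combinations of averaged values of games with $O(\log(1/\delta))$ players.
\item The series in (1) can diverge, and the order $\log(1/\delta)$ in (2) cannot be lowered in general.
\end{enumerate}
\end{theorem}

No analyticity in $x$ is required. In particular, the theorem covers the basic model with a quadratic control cost and smooth monotone pairwise interactions.

\smallskip
\noindent\textit{Step 1 -- the static maps.} We embed $\Phi$ and the maps $\ba^N$ in one map that is holomorphic in $\eps$ (Proposition \ref{prop.static}). This gives the general form of \eqref{model}.

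\smallskip
\noindent\textit{Step 2 -- analyticity of $U$.} A classical solution extends holomorphically to a neighborhood of the probability measures in a space of distributions (Proposition \ref{prop.hol}). As for the Euler equations \cite{BB}, analyticity persists as long as a Lipschitz bound does.

\smallskip
\noindent\textit{Step 3 -- factorial bounds.} This is the main step. Each power of $\eps$ costs two derivatives in $m$, and hence a factor $k^2$ at order $k$. Integration in time has to return a full factor $k$. It also has to compensate for a lost derivative in $y$, because the integrals in \eqref{model} are not bounded on the complex neighborhood. We obtain both gains from one inequality (Lemma \ref{lem.flow}): along complex equilibrium flows, the distance to the boundary of a suitable domain grows at a rate that controls the missing derivative.

\smallskip
\noindent\textit{Step 4 -- return to the finite games.} The Nash system is stable around the truncated series, uniformly in $N$. This uses the decay estimates for $\ba^N$ from \cite{JM}. Part (2) then follows by polynomial extrapolation in $\eps$.

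\smallskip
Several tools are borrowed. Weights given by a distance to the boundary go back to Nagumo \cite{Nag}, and are used for Gevrey estimates in \cite{CRSS}. Our Fourier spaces are of the types used for the Navier--Stokes equations in \cite{LS,LeiLin}; see \cite{Amb} for Wiener algebras in mean field games. The extrapolation is a generalized jackknife \cite{SGO}.

\subsection*{Organization of the paper}
Section \ref{sec.2} contains the assumptions and statements. Steps 1--4 are carried out in Sections \ref{sec.3}--\ref{sec.6}. Section \ref{sec.7} treats optimality.

\section{Notation, assumptions and main results}\label{sec.2}

\subsection{Notation}
We write $\cP=\cP(\T^d)$, $\lambda$ for the uniform probability on $\T^d$, and $e_y=\delta_y-\lambda$. Intrinsic derivatives are denoted by $D_m$ and $D_\mu$, and linear derivatives by $\frac{\delta}{\delta m}$ and $\frac\delta{\delta\mu}$. The second moment of $\mu$ is $M_2(\mu)$, and $C^{-n}$ is the dual of $C^n=C^n(\T^d)$. We set $\omega_{i,j}=1$ if $i=j$ and $\omega_{i,j}=1/N$ otherwise. Throughout,
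\[
s=d+6 .
\]
The constants $C,c>0$ depend on the data, $T$, $\sigma_0$ and $U$. They never depend on $N$ or on the order of an expansion.

Let $\la\xi\ra=\max(1,|\xi|)$. For $\sigma>d$ and a complex Banach space $Y$, let $\cX^\sigma(Y)$ be the space of functions $f:\T^d\to Y$, and $\cM^\sigma$ the space of distributions $\rho$, for which the respective norms
\[
\|f\|_\sigma=\sup_{\xi\in\mathbb Z^d}\la\xi\ra^\sigma\|\hat f(\xi)\|_Y,\qquad
\|\rho\|_{-\sigma}=\sum_{\xi\in\mathbb Z^d}\la\xi\ra^{-\sigma}|\hat\rho(\xi)|
\]
are finite. We omit $Y$ when it is finite dimensional. We have $\|\la\rho,f\ra\|_Y\le\|\rho\|_{-\sigma}\|f\|_\sigma$ and $C^s\subset\cX^s\subset C^5$, and $\cP$ is compact in each $\cM^\sigma$. Put
\[
\cM=\{m\in\cM^s:\la m,1\ra=1\},\qquad \cN_r=\{m\in\cM:\dist(m,\cP)<r\}.
\]
For a holomorphic map $F$ on an open subset of $\cM$, $D^nF$ denotes the Fr\'echet derivative; see \cite{Muj} for holomorphy in Banach spaces. On $\cP$ we have
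\begin{equation}\label{Dm}
D_mF(m,y)=DF(m)[D_ye_y],\qquad \tr D_{mm}F(m,y,y)=\sum_{l=1}^dD^2F(m)[\partial_{y_l}e_y,\partial_{y_l}e_y],
\end{equation}
and we use these formulas as definitions at other points.

\begin{lemma}\label{lem.spaces}
\begin{enumerate}
\item For $\sigma>d$, an $n$-linear map $Y_1\times\dots\times Y_n\to Y$ of norm one acts pointwise from $\prod_j\cX^\sigma(Y_j)$ to $\cX^\sigma(Y)$ with norm at most $C_\sigma^n$. Restriction to the diagonal $\cX^\sigma(\cX^\sigma)\to\cX^\sigma$ and multiplication $\cX^\sigma\times\cM^\sigma\to\cM^\sigma$ are bounded.
\item The map $y\mapsto e_y$ belongs to $\cX^s(\cM^s)$, and its gradient belongs to $\cX^{s-1}(\cM^s)$.
\item Let $F$ be holomorphic on a convex open set $O\subset\cM$ that meets $\cP$. If $F=0$ on $O\cap\cP$, then $F=0$. If $F$ is $M$-Lipschitz on $O\cap\cP$, then $\|DF\|\le2M$ on $O\cap\cP$.
\end{enumerate}
\end{lemma}

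\begin{proof}
Part (1) follows from $\sum_\zeta\la\zeta\ra^{-\sigma}\la\xi-\zeta\ra^{-\sigma}\le C_\sigma\la\xi\ra^{-\sigma}$. For (2), the $\xi$-th Fourier coefficient of $y\mapsto e_y$ has norm $\la\xi\ra^{-s}1_{\xi\neq0}$. For (3), measures with smooth positive density are dense in $\cP$. From such a measure one can move within $\cP$ in the direction of any real trigonometric polynomial of mean zero, and these polynomials are dense among real directions. Taking real and imaginary parts does not increase $\|\cdot\|_{-s}$.
\end{proof}

\subsection{Regularity, monotonicity and analyticity assumptions}
When quoting \cite{JM}, we regard the data as periodic functions on $\R^d$. Our first assumption is \cite[Assumptions 2.1 and 2.3]{JM} for such data.

\begin{assumption}[Regularity and monotonicity in the controls]\label{as.reg}
The functions $L,H,G$ are of class $C^5$, with bounded derivatives of orders $2$ to $5$. The derivatives $D_\mu L$ and $D_mG$ are bounded. The maps $\frac\delta{\delta\mu}D_xL$, $\frac\delta{\delta\mu}D_aL$ and $\frac\delta{\delta m}D_xG$ are Lipschitz, with the $1$-Wasserstein distance in the measure variable. Moreover,
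\[
D_{aa}L\ge cI,\qquad c|a|^2-C\le L(x,a,\mu)\le C\big(1+|a|^2+M_2(\mu)^{1/2}\big).
\]
Finally, there are $C_{L,a}>0$ and $C_{L,x}\ge0$ such that, for square-integrable $Z=(X,\alpha)$ and $Z'=(X',\alpha')$,
\begin{equation}\label{mono}
\E\big[\big(D_{x,a}L(Z,\cL(Z))-D_{x,a}L(Z',\cL(Z'))\big)\cdot(Z-Z')\big]\ge C_{L,a}\E|\alpha-\alpha'|^2-C_{L,x}\E|X-X'|^2 .
\end{equation}
\end{assumption}

Since $C_{L,x}$ is arbitrary and the second derivatives are bounded, \eqref{mono} is a restriction only when $X=X'$.

\begin{assumption}[Analyticity]\label{as.an}
For compactly supported $\mu$ and for $m\in\cP$,
\[
L(x,a,\mu)=\ell\big(x,a,\la\mu,\phi\ra\big),\qquad G(x,m)=g\big(x,\la m,\psi\ra\big).
\]
Here $\phi(x,a)$ and $\psi(x)$ take values in a real Banach space $Q$, $\psi\in C^{s+2}(\T^d;Q)$, and $a\mapsto\phi(\cdot,a)\in C^{s+2}(\T^d;Q)$ is real analytic. The maps $(a,q)\mapsto\ell(\cdot,a,q)\in C^{s+2}$ and $q\mapsto g(\cdot,q)\in C^{s+2}$ are real analytic for $a\in\R^d$ and $q$ in a neighborhood of the closed convex hull of the range of $\phi$, respectively of $\psi$.
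\end{assumption}

We use the same letters for the complexification of $Q$ and for the local holomorphic extensions of these maps.

\begin{remark}
The space $Q$ may be infinite dimensional. Taking for $Q$ a product of copies of $C^{s+2}$, one covers
\[
L=\tfrac12|a|^2+\int\big(k_1(x,y)+k_2(x,y)\cos(a_1-a_1')\big)\mu(dy,da'),\qquad G=\int k_3(x,y)\,m(dy)
\]
for arbitrary smooth kernels. If the kernels are positive semidefinite and $\|k_2\|_\infty<1$, these data are Lasry--Lions monotone and satisfy both assumptions; \eqref{mono} follows from \cite[Lemma 2.8]{JM}.
\end{remark}

A classical solution of \eqref{ME} is a function in $C^{1,2,2}([0,T]\times\T^d\times\cP)$, with bounded second derivatives, that satisfies the equation pointwise. We use the following known results.

\begin{proposition}[{\cite[Propositions 3.1, 3.2 and Theorems 2.9, 2.10]{JM}}]\label{prop.JM}
Let Assumption \ref{as.reg} hold.
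\begin{enumerate}
\item Equation \eqref{staticMF} has a unique solution, and $\Phi$ is Lipschitz for the $2$-Wasserstein distance. For large $N$, \eqref{staticN} has a unique solution, $\ba^N$ is of class $C^4$, and
\begin{equation}\label{aN}
|D_{x^j}a^{N,i}|+|D_{p^j}a^{N,i}|\le C\omega_{i,j}.
\end{equation}
\item Equation \eqref{ME} has a classical solution for every $T$ if $L$ and $G$ are Lasry--Lions monotone, that is, if $\la\mu-\mu',L(\cdot,\mu)-L(\cdot,\mu')\ra\ge0$ for all $\mu,\mu'$, and likewise for $G$. It also has one if
\[
\E\big[(D_xG(X,\cL(X))-D_xG(X',\cL(X')))\cdot(X-X')\big]\ge-C_G\E|X-X'|^2
\]
for all square-integrable $X,X'$, where $C_G\ge0$ and $TC_G+\frac{T^2}2C_{L,x}<C_{L,a}$.
\end{enumerate}
\end{proposition}

The bounds on $D_xH$ and $D_xG$ required in \cite[Assumption 2.2]{JM} are automatic for periodic data. The solution in (2) descends to the torus. Indeed, it is the value at the unique mean field equilibrium, and adding an initial $2\pi\mathbb Z^d$-valued random variable to an equilibrium state process gives another equilibrium. The proof of \cite[Theorem 2.10]{JM} restarts the equation from intermediate times; for our data, the $C^5$ regularity needed at those times follows from Proposition \ref{prop.hol} below.

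\subsection{Main results}

\begin{theorem}[Expansion of the Nash system]\label{thm.main}
Let Assumptions \ref{as.reg} and \ref{as.an} hold, and let $U$ be a classical solution of \eqref{ME} on $[0,T]$. There are constants $C,r_0,N_0>0$ and continuous functions $U_0=U,U_1,U_2,\dots$ from $[0,T]\times\T^d\times\cP$ to $\R$ with the following properties.
\begin{enumerate}
\item For each $t$ and $k$, the map $m\mapsto U_k(t,\cdot,m)$ extends to a holomorphic map $\cN_{r_0}\to\cX^{s+1}$ bounded by $C^{k+1}k!$.
\item For $N\ge N_0$, the system \eqref{nash} has a unique classical solution. For every $K\ge1$ and every $i$, the remainder
\[
R^{N,i}_K(t,\bx)=u^{N,i}(t,\bx)-\sum_{k=0}^{K-1}\frac{U_k(t,x^i,m^{N,-i}_{\bx})}{(N-1)^k}
\]
satisfies, with the Euclidean norm on gradients,
\begin{equation}\label{main}
\|R^{N,i}_K\|_\infty+\|D_{\bx}R^{N,i}_K\|_\infty\le C^{K+1}K!\,N^{-K}.
\end{equation}
\end{enumerate}
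\end{theorem}

For $c=1/(eC)$ and $K=\lfloor cN\rfloor$, the right side of \eqref{main} is at most $eCe^{-cN}$. By \eqref{aN}, the feedbacks computed from the truncated series are then within $O(e^{-cN})$ of the equilibrium feedbacks. For $k\geq1$, $U_k$ solves the linearization of \eqref{ME} with a source computed from $U_0,\dots,U_{k-1}$; see \eqref{hier}.

For $n\le N-1$, let
\[
\bar u^{N,i}_n(t,\bx)=\binom{N-1}{n}^{-1}\sum_{|S|=n,\ i\notin S}u^{n+1,1}\big(t,x^i,(x^l)_{l\in S}\big)
\]
be the average value of player $i$ in the games played against only $n$ of the opponents.

\begin{theorem}[Small games determine large ones]\label{thm.sub}
Under the assumptions of Theorem \ref{thm.main}, there are $M\in\mathbb N$ and $C>0$ such that the following holds for every $K\ge1$. Let $n_j=Mj$ and
\[
\theta_j(z)=\prod_{l\ne j}\frac{z-1/n_l}{1/n_j-1/n_l},
\]
where $j$ and $l$ range over $\{K+1,\dots,4K\}$. Then, for all $N>4MK$ and all $i$,
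\begin{equation}\label{subN}
\Big\|u^{N,i}-\sum_j\theta_j\big(\tfrac1{N-1}\big)\,\bar u^{N,i}_{n_j}\Big\|_\infty\le C2^{-K},
\end{equation}
and for all $(t,x,m)$,
\begin{equation}\label{subMF}
\Big|U(t,x,m)-\sum_j\theta_j(0)\int u^{n_j+1,1}(t,x,\by)\,m^{\otimes n_j}(d\by)\Big|\le C2^{-K}.
\end{equation}
The same bounds hold for the gradients in $x^i$ and in $x$, respectively.
\end{theorem}

\begin{proposition}[Optimality]\label{prop.sharp}
There are Lasry--Lions monotone data satisfying Assumptions \ref{as.reg} and \ref{as.an} such that:
\begin{enumerate}
\item $\limsup_k\big(|U_k(0,0,\delta_0)|/k!\big)^{1/k}>0$;
\item for every $n$ and every bounded Borel function $f$ on $(\T^d)^n$,
\[
\sup_{m\in\cP}\Big|U(T,0,m)-\int f\,dm^{\otimes n}\Big|\ge\tfrac13(2-\sqrt3)^n .
\]
\end{enumerate}
\end{proposition}

\begin{remark}
Some analyticity in the measure is necessary for Theorem \ref{thm.sub}. At $t=T$, \eqref{subMF} approximates $G(x,\cdot)$ within $C2^{-K}$ by a polynomial of degree $4MK$. By Bernstein's theorem \cite{Akh}, $G(x,\cdot)$ is then analytic on every segment of $\cP$.
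\end{remark}

In Sections \ref{sec.3}--\ref{sec.6}, the assumptions of Theorem \ref{thm.main} are in force.

\section{Analysis of the fixed point equation with a complex parameter}\label{sec.3}

Given $\eps\in\bC$, a vector field $p$ on $\T^d$ and $m\in\cM$, consider the equation
\begin{equation}\label{static}
D_a\ell\big(y,\alpha(y),q(y)\big)+p(y)=0,\qquad q(y)=\big\la m-\eps e_y,\phi(\cdot,\alpha(\cdot))\big\ra
\end{equation}
for a vector field $\alpha$, and set
\[
h(y)=\ell\big(y,\alpha(y),q(y)\big)+\alpha(y)\cdot p(y).
\]
If $\eps=0$, $p$ is real and $m\in\cP$, then $q$ is constant and the real solution is
\begin{equation}\label{base}
\alpha=-D_pH(\cdot,p,\mu),\qquad h=-H(\cdot,p,\mu),\qquad \mu=\Phi\big((\mathrm{Id},p)_\#m\big).
\end{equation}
A bound on $\|p\|_\infty$ gives a bound on $\|\alpha\|_\infty$, and so confines $q$ to a compact set. Since $D_{aa}L\geq cI$, the implicit function theorem shows that $H$ is an analytic function of its momentum variable and of $q=\la\mu,\phi\ra$, with values in $C^{s+2}$.

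Let $\cK_R$ be the set of real vector fields with $\|p\|_{W^{s+1,\infty}}\le R$. It is compact in $C^s$.

\begin{proposition}\label{prop.static}
Fix $R>0$.
\begin{enumerate}
\item For $(p,m),(p',m')\in\cK_R\times\cP$, the solutions \eqref{base} satisfy
\[
\|q-q'\|_Q+\|\alpha-\alpha'\|_\infty\le C_R\big(\|p-p'\|_\infty+\|m-m'\|_{C^{-s}}\big).
\]
\item The solution \eqref{base} extends to a bounded holomorphic solution map $(\alpha,h)=\cA(\eps,p,m)\in\cX^s$ of \eqref{static}, defined on a uniform neighborhood of $\{0\}\times\cK_R\times\cP$ in $\bC\times\cX^s\times\cM$. It is real at real points. The same holds with $C^s$ in place of $\cX^s$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The fields $\alpha,\alpha'$ are bounded in $W^{s+1,\infty}$. Hence
\[
\|\la m-m',\phi(\cdot,\alpha')\ra\|_Q\le C\|m-m'\|_{C^{-s}} .
\]
It follows that $\alpha'$ solves \eqref{static} with data $(0,p'',m)$, where $\|p''-p'\|_\infty\le C\|m-m'\|_{C^{-s}}$. Applying \eqref{mono} with $X=X'\sim m$ gives $C_{L,a}\|\alpha-\alpha'\|_{L^2(m)}\le\|p-p''\|_\infty$. These estimates bound $q-q'$, and \eqref{base} then bounds $\alpha-\alpha'$.

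(2) By (1) and interpolation, the solution \eqref{base} depends continuously on $(p,m)$ as an element of $C^s$. Fix one such solution $\alpha$. By Cauchy's estimates, the $n$-th Taylor coefficients of $\phi$ and $\ell$ along $(y,\alpha(y),q)$ have $C^s$ norm at most $C^{n+1}$. Lemma \ref{lem.spaces}(1) therefore shows that the left side of \eqref{static}, and also $h$, are holomorphic functions of $(\eps,p,m,\alpha)$ near this point, with values in $\cX^s$. The derivative of the left side of \eqref{static} in $\alpha$ is
\[
J\beta=D_{aa}\ell\,\beta+D_{qa}\ell\,\la m,D_a\phi\,\beta\ra .
\]
The first term is invertible on $\cX^s$. The second maps boundedly into $W^{s+1,\infty}$, and so is compact.

Differentiating \eqref{mono} gives $\int\beta\cdot J\beta\,dm\ge C_{L,a}\int|\beta|^2dm$ for real $\beta$. As $J$ is real, $J\beta=0$ forces $\beta=0$ $m$-almost everywhere. The second term of $J\beta$ then vanishes, so $\beta=0$ everywhere. By the Fredholm alternative, $J$ is invertible.

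We now apply the holomorphic implicit function theorem along the compact set $\{0\}\times\cK_R\times\cP$. Local uniqueness and the continuity of \eqref{base} make the local solutions agree on a small uniform neighborhood. Local uniqueness also gives reality. The argument in the Banach algebra $C^s\subset\cX^s$ is identical.
\end{proof}

For fixed $m\in\cP$ the same proof works in $C^0$. Thus the Taylor coefficients of $\cA$ in $(\eps,p)$ at real base points are also continuous for uniform convergence.

We can now write the general form of \eqref{model}. For $V(t,x,m)$ holomorphic in $m$ near $\cP$, put
\begin{equation}\label{palpha}
p(t,m)(y)=D_xV(t,y,m-\eps e_y),\qquad (\alpha,h)(t,m)=\cA\big(\eps,p(t,m),m\big),
\end{equation}
and, whenever these expressions are defined,
\begin{equation}\label{Feps}
\begin{split}
\cF_\eps[V](t,x,m)=h(t,m+\eps e_x)(x)+\Big\la m,\ &\alpha(t,m+\eps e_x)(y)\cdot D_mV(t,x,m,y)\\
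&+\eps\tr D_{mm}V(t,x,m,y,y)\Big\ra .
\end{split}
\end{equation}
In such pairings $m$ acts on the variable $y$. Equation \eqref{ME} reads $\partial_tU+\sL U+\cF_0[U]=0$.

\begin{lemma}\label{lem.exact}
Let $N$ be large and $\eps=1/(N-1)$. Suppose that $V$ is real on $\cP$, that $\cF_\eps[V]$ is defined on $\cP$, and that the functions $v^i(t,\bx)=V(t,x^i,m^{N,-i}_{\bx})$ are of class $C^{1,2}$. Then the left side of the $i$-th equation in \eqref{nash}, evaluated at $\bm v$, equals
\[
\big(\partial_tV+\sL V+\cF_\eps[V]\big)(t,x^i,m^{N,-i}_{\bx}).
\]
\end{lemma}

\begin{proof}
The signed measure $\bar m=m^{N,-i}_{\bx}+\eps e_{x^i}$ does not depend on $i$, and $\bar m-\eps e_{x^j}=m^{N,-j}_{\bx}$. Hence $p(t,\bar m)(x^j)=D_jv^j$. By Lemma \ref{lem.spaces}(3), $V$ is real at real signed measures, so the vectors $a^j=\alpha(t,\bar m)(x^j)$ are real. Equation \eqref{static} at $y=x^j$ is exactly \eqref{staticN}. By uniqueness, $\ba=\ba^N(\bx,\diag\bm v)$, and
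\[
h(t,\bar m)(x^i)=L\big(x^i,a^i,m^{N,-i}_{\bx,\ba}\big)+a^i\cdot D_iv^i .
\]
For $j\ne i$ we have $D_jv^i=\eps D_mV(x^j)$ and $\Delta_jv^i=\eps\dv_yD_mV(x^j)+\eps^2\tr D_{mm}V(x^j,x^j)$. Finally, $\sum_{j,k}\tr D_{jk}$ is the Laplacian for simultaneous translation of all players. Adding these terms gives the claim.
\end{proof}

\section{Analyticity of the solution of the master equation}\label{sec.4}

Let $B_t=\sqrt{2\sigma_0}\,W^0_t$. For $t\le t'$, define operators on distributions and on functions by
\[
\sP_{t,t'}\rho=\tau_{B_{t'}-B_t}e^{(t'-t)\Delta}\rho,\qquad \sP^*_{t,t'}f=(e^{(t'-t)\Delta}f)(\cdot+B_{t'}-B_t).
\]
Fix $(t_0,m)\in[0,T]\times\cP$. Let $m_t$ be the conditional law, given the common noise, of the McKean--Vlasov diffusion started from $m$ with the equilibrium feedback given by $U$. Put $u_t=U(t,\cdot,m_t)$, and let $(\alpha_t,h_t)$ be given by \eqref{base} at $(Du_t,m_t)$. The Fokker--Planck equation and It\^o's formula along conditional laws \cite[Chapter 4]{CD} give, for $t_0\le t\le t_1\le T$,
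\begin{align}
m_t&=\sP_{t_0,t}m-\int_{t_0}^t\sP_{t',t}\dv(\alpha_{t'}m_{t'})\,dt',\label{fwd}\\
u_t&=\E_t\Big[\sP^*_{t,t_1}U(t_1,\cdot,m_{t_1})+\int_t^{t_1}\sP^*_{t,t'}h_{t'}\,dt'\Big].\label{bwd}
\end{align}
Here $\E_t$ conditions on the increments of $W^0$ in $[t_0,t]$.

\begin{lemma}\label{lem.real}
For $t\in[0,T]$ and $m,m'\in\cP$,
\[
\|U(t,\cdot,m)\|_{C^{s+2}}\le C,\qquad \|U(t,\cdot,m)-U(t,\cdot,m')\|_{C^{s+1}}\le C\|m-m'\|_{C^{-s}} .
\]
\end{lemma}

\begin{proof}
Take $t_1=T$ in \eqref{bwd}. If $U$ is uniformly bounded in $C^\gamma$, with $2\le\gamma\le s+\frac32$, then $h_t$ is bounded in $C^{\gamma-1}$. The heat semigroup maps $C^{\gamma-1}$ to $C^{\gamma+1/2}$ with norm at most $Ct^{-3/4}$, so $U$ is bounded in $C^{\gamma+1/2}$. Starting from $\gamma=2$, we obtain the first estimate. From now on we fix $R$ with $D_xU(t,\cdot,m)\in\cK_R$ for all $(t,m)$.

Suppose that for some $1\le n\le s-1$,
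\begin{equation}\label{ind}
\|D_xU(t,\cdot,m)-D_xU(t,\cdot,m')\|_\infty\le C\|m-m'\|_{C^{-n}}\qquad\text{for all }t,m,m'.
\end{equation}
This holds for $n=1$, since $D_{xm}U$ is bounded. Compare the flows from $m$ and $m'$, writing $\rho_t=m_t-m'_t$ and $\delta=\|m-m'\|_{C^{-n-1}}$. By \eqref{ind} and Proposition \ref{prop.static}(1),
\[
\|q_t-q_t'\|_Q+\|\alpha_tm_t-\alpha'_tm'_t\|_{C^{-n}}\le C\|\rho_t\|_{C^{-n}} .
\]
Thus \eqref{fwd} gives, pathwise,
\[
\|\rho_t\|_{C^{-n}}\le C(t-t_0)^{-1/2}\delta+C\int_{t_0}^t(t-t')^{-1/2}\|\rho_{t'}\|_{C^{-n}}dt' .
\]
The singular Gronwall inequality yields $\|\rho_t\|_{C^{-n}}\le C(t-t_0)^{-1/2}\delta$. Using \eqref{fwd} again, we get $\|\rho_T\|_{C^{-n-1}}\le C\delta$.

Split $h_t-h_t'$ into the change caused by $q$ and the change caused by $Du$. The first is at most $C\|q_t-q_t'\|_Q$ in $C^{s+1}$. The second is at most $C\|u_t-u_t'\|_{C^{s+1}}$ in $C^s$. By \eqref{bwd}, the essential supremum $\chi(t)$ of $\|u_t-u'_t\|_{C^{s+1}}$ satisfies
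\[
\chi(t)\le C\delta+C\int_t^T(t'-t)^{-1/2}\chi(t')\,dt' .
\]
Hence $\chi(t_0)\le C\delta$. This proves \eqref{ind} for $n+1$, and for $n=s-1$ it is the second estimate.
\end{proof}

\begin{proposition}\label{prop.hol}
There is $r>0$ such that, for every $t\in[0,T]$, the map $m\mapsto U(t,\cdot,m)$ extends to a holomorphic map $\cN_{2r}\to C^{s+1}$, bounded uniformly in $t$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem.real}, $U(t,\cdot,\cdot):\cP\to C^{s+1}$ is Lipschitz for $\|\cdot\|_{-s}$, with a constant $M_0\ge1$ independent of $t$. By \eqref{fwd} and Gronwall's inequality, the real flows are then Lipschitz in their initial condition for the same norm.

Suppose that $U(t_1,\cdot,\cdot)$ has a bounded holomorphic extension to some neighborhood of $\cP$. This is true for $t_1=T$. By Lemma \ref{lem.spaces}(3), after shrinking the neighborhood we may assume that the derivative of the extension is bounded by $3M_0$.

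Let $t_0\in[t_1-\kappa,t_1]$ and $m^0\in\cP$, and let $(m^0_t,u^0_t)$ be the real solution from $(t_0,m^0)$. Consider bounded progressively measurable processes $(\rho_t,v_t)$ on $[t_0,t_1]$, with values in $\cM^s\times C^{s+1}$ and $\la\rho_t,1\ra=0$. Give them the supremum norm associated with $\max(6M_0\|\rho\|_{-s},\|v\|_{C^{s+1}})$. For $m\in\cM$ near $m^0$, evaluate the right sides of \eqref{fwd}--\eqref{bwd} at
\[
(m_t,u_t)=(m_t^0+\rho_t,u_t^0+v_t),\qquad(\alpha_t,h_t)=\cA(0,Du_t,m_t),
\]
and subtract $(m_t^0,u_t^0)$.

This defines a holomorphic map on a small ball, whose radius is independent of $(t_0,m^0)$. Its value at the origin has norm at most $6M_0\|m-m^0\|_{-s}$. The heat semigroup gains one derivative at the cost $Ct^{-1/2}$, so its Lipschitz constant in $(\rho,v)$ is at most $\frac12+CM_0\sqrt\kappa$. Here $C$ depends on the bounds for $\cA$, but not on the size of the neighborhood at time $t_1$. Fix $\kappa$ so that this Lipschitz constant is at most $\frac34$.

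For $m$ in a ball of uniform radius around $m^0$, we obtain a fixed point that is holomorphic in $m$. If $m\in\cP$ and the radius is small enough, the real solution from $m$ lies in the ball of processes, and so is the fixed point. Therefore $m\mapsto u_{t_0}$ extends $U(t_0,\cdot,\cdot)$. Two intersecting balls of equal radius centered in $\cP$ both contain the midpoint of their centers, so the extensions agree by Lemma \ref{lem.spaces}(3). Since $\kappa$ is fixed, finitely many steps cover $[0,T]$.
\end{proof}

We decrease $r\le1$ so that, for $m\in\cN_{2r}$, the point $(0,D_xU(t,\cdot,m),m)$ stays at a fixed distance from the boundary of the domain of $\cA$. We write $(\alpha_0,h_0)(t,m)$ for the value of $\cA$ at this point, and $(\alpha_p,h_p)(t,m)$ for its derivative in $p$.

\section{Factorial estimates on the correctors}\label{sec.5}

\subsection{Complex equilibrium flows}
For a constant $\Gamma>0$ to be chosen, define
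\[
\sd(t,m)=re^{\Gamma(t-T)}-\dist(m,\cP),\qquad \Omega=\{(t,m)\in[0,T]\times\cM:\sd(t,m)>0\}.
\]
The function $\sd$ is at most one and is $1$-Lipschitz in $m$. We also need the stronger norm
\[
\Lambda(m)=\|m\|_{-(s-1)}\in[1,\infty],
\]
which is bounded on $\cP$ but not on $\Omega$.

We call a function on $\Omega$, with values in one of the spaces $\cX^\sigma$ or $\cX^\sigma(\cX^{\sigma'})$, \emph{admissible} if it is locally bounded, holomorphic in $m$, and its Fourier coefficients are continuous in $t$. By Montel's theorem and Lemma \ref{lem.spaces}(3), continuity in $t$ only has to be checked for $m\in\cP$, and it passes to derivatives in $m$. In particular, $U$, $\alpha_0$ and $h_0$ are admissible. Products preserve admissibility. So do the Taylor coefficients of $\cA$, by the observation after Proposition \ref{prop.static}.

\begin{lemma}\label{lem.flow}
There are $\Gamma,c>0$ with the following property. For every $(t_0,m)\in\Omega$ and every continuous path $B$, equation \eqref{fwd} with $\alpha_t=\alpha_0(t,m_t)$ has a unique solution in $C([t_0,T];\cM)$. It is holomorphic in $m$, and
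\begin{equation}\label{key}
\sd(t,m_t)\ge\sd(t_0,m)+c\int_{t_0}^t\Lambda(m_{t'})^2\,dt',\qquad t_0\le t\le T .
\end{equation}
In particular, the flow remains in $\Omega$, and $\int_{t_0}^T\Lambda(m_t)^2dt\le1/c$.
\end{lemma}

\begin{proof}
The map $m\mapsto\alpha_0(t,m)m\in\cM^s$ is holomorphic, bounded and Lipschitz on $\cN_{3r/2}$. Picard iteration therefore gives a unique local solution, holomorphic in $m$, which continues as long as it stays in $\cN_r$. Integrating each Fourier mode of \eqref{fwd} in time gains the factor $\la\xi\ra^{-2}$. Hence $\Lambda(m_t)$ is integrable in time.

Let $m^0\in\cP$ be a point nearest to $m$, let $m_t^0\in\cP$ be its flow with the same path $B$, and put $\rho_t=m_t-m^0_t$. Then $\hat\rho_t(0)=0$. Translations do not change the moduli of Fourier coefficients, so
\[
\frac d{dt}|\hat\rho_t(\xi)|\le-|\xi|^2|\hat\rho_t(\xi)|+|\xi||\hat J_t(\xi)|,\qquad
J_t=\alpha_0(t,m_t)\rho_t+\big(\alpha_0(t,m_t)-\alpha_0(t,m^0_t)\big)m^0_t .
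\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{interp}
\|\rho\|_{-(s-1)}^2\le\|\rho\|_{-s}\|\rho\|_{-(s-2)} .
\end{equation}
Lemma \ref{lem.spaces}(1) and \eqref{interp} give
\[
\|J_t\|_{-(s-1)}\le C\|\rho_t\|_{-(s-1)}\le\tfrac12\|\rho_t\|_{-(s-2)}+C_0\|\rho_t\|_{-s},
\]
and the left side is integrable in time. Summing over $\xi$, we obtain, in integrated form,
\[
\frac d{dt}\|\rho_t\|_{-s}\le-\tfrac12\|\rho_t\|_{-(s-2)}+C_0\|\rho_t\|_{-s}.
\]
Take $\Gamma=C_0+1$, and let $\chi(t)=re^{\Gamma(t-T)}-\|\rho_t\|_{-s}$. As long as $\chi>0$ we have $\|\rho_t\|_{-s}\le1$, and so
\[
\chi'\ge re^{-\Gamma T}+\tfrac12\|\rho_t\|_{-(s-2)}\ge re^{-\Gamma T}+\tfrac12\|\rho_t\|^2_{-(s-1)}\ge c\Lambda(m_t)^2 .
\]
Thus $\chi$ stays positive and the solution is global. Since $\chi(t_0)=\sd(t_0,m)$ and $\chi(t)\le\sd(t,m_t)$, \eqref{key} follows.
\end{proof}

\subsection{The linearized master equation}
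Let $\cZ^\sigma=\cX^{s-1}(\cX^\sigma)$, a space of functions of $(x,y)$ with regularity $\sigma$ in $x$ and $s-1$ in $y$. It is an algebra. By \eqref{Dm} and Lemma \ref{lem.spaces}, for $W$ holomorphic with values in $\cX^{s+1}$,
\begin{equation}\label{Z}
\|\la m,f\ra\|_\sigma\le\Lambda(m)\|f\|_{\cZ^\sigma},\quad
\|D_mW\|_{\cZ^{s+1}}\le C\|DW\|,\quad
\|\tr D_{mm}W(y,y)\|_{\cZ^{s+1}}\le C\|D^2W\| .
\end{equation}
The linearization of \eqref{ME} at $U$, with a source, is
\begin{equation}\label{lin}
\partial_tW+\sL W+\la m,\alpha_0\cdot D_mW\ra+\cB W+\la m,f\ra=0,\qquad W(T)=0,
\end{equation}
where
\[
\cB W=h_p[D_xW]+\big\la m,\alpha_p[D_xW]\cdot D_mU\big\ra .
\]

\begin{proposition}\label{prop.lin}
There are a constant $C$ and a linear map $f\mapsto W$ such that, for every $n\ge1$ and every admissible $f$:
\begin{enumerate}
\item if $\|f\|_{\cZ^s}\le\sd^{-n}$ on $\Omega$, then $\|W\|_{s+1}\le C\sd^{-n}$ on $\Omega$;
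\item if $\|f\|_{\cZ^{s+1}}\le\sd^{-n-1}$ on $\Omega$, then $\|W\|_{s+1}\le Cn^{-1}\sd^{-n}$ on $\Omega$.
\end{enumerate}
In both cases $W$ is admissible and solves \eqref{lin} classically on $[0,T]\times\T^d\times\cP$. It is real there if $f$ is.
\end{proposition}

\begin{proof}
\textbf{Step 1: integration along the flow.} Using Lemma \ref{lem.flow}, define
\[
\cT F(t_0,m)=\E\int_{t_0}^T\sP^*_{t_0,t}F(t,m_t)\,dt,
\]
one Fourier coefficient at a time. Write $\Lambda_t=\Lambda(m_t)$ and $\sd=\sd(t_0,m)$, and let $F=\la m,f\ra$. In case (1), \eqref{Z}, \eqref{key} and the Cauchy--Schwarz inequality give
\[
\la\xi\ra^{s+1}|\widehat{\cT F}(\xi)|\le\sd^{-n}\,\E\int_{t_0}^T\la\xi\ra e^{-|\xi|^2(t-t_0)}\Lambda_t\,dt\le C\sd^{-n}.
\]
In case (2), we use $\Lambda_t\le\Lambda_t^2$ and \eqref{key} to get
\[
\|\cT F\|_{s+1}\le\E\int_{t_0}^T\Lambda_t^2\Big(\sd+c\int_{t_0}^t\Lambda_{t'}^2\,dt'\Big)^{-n-1}dt\le\frac{\sd^{-n}}{cn}.
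\]
If the Fourier series of $f$ in $y$ is truncated, each coefficient of $\cT F$ is holomorphic in $m$. These truncations obey the same bounds and converge pointwise. Hence $\cT F$ is holomorphic.

\textbf{Step 2: the equation on $\cP$.} Let $w=\cT F$, $m\in\cP$, $t_1>t_0$, and $Y_t=x+\sqrt2(W^1_t-W^1_{t_0})+B_t-B_{t_0}$. By the flow property,
\[
w(t_0,x,m)=\E\Big[w(t_1,Y_{t_1},m_{t_1})+\int_{t_0}^{t_1}F(t,Y_t,m_t)\,dt\Big].
\]
Since $s-2>d$, the path $t\mapsto\tau_{-B_t}m_t$ is $C^1$ in $\cM^s$, and $b\mapsto\tau_bm'$ is $C^2$ in $\cM^s$, uniformly in $m'\in\cP$. We may therefore apply the finite dimensional It\^o formula to $w(t_1,Y_t,m_t)$, with $t_1$ frozen. It shows that $w(t_0,x,m)-w(t_1,x,m)$ equals
\[
\E\int_{t_0}^{t_1}\Big[\sL w(t_1,Y_t,m_t)+\big\la m_t,\alpha_0(t,m_t)\cdot D_mw(t_1,Y_t,m_t,\cdot)\big\ra+F(t,Y_t,m_t)\Big]dt .
\]
The integrand is bounded, so $w$ is Lipschitz in time on $\cP$, and hence admissible. The integrand is then continuous. Dividing by $t_1-t_0$, we find that $w$ is $C^1$ in time on $\cP$ and that $\partial_tw+\sL w+\la m,\alpha_0\cdot D_mw\ra+F=0$ there.

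\textbf{Step 3: the term $\cB$.} Since $\la m,1\ra=1$, both terms of $\cB W$ are sources of the kind just treated. The first is bounded by $C\|W\|_{s+1}$ in $\cX^s$. The second is bounded by $C\Lambda\|W\|_{s+1}$ in $\cX^{s+1}$. For $\beta\ge1$,
\[
\int_{t_0}^T\la\xi\ra e^{-(|\xi|^2+\beta)(t-t_0)}dt+\int_{t_0}^Te^{-\beta(t-t_0)}\Lambda_t\,dt\le C\beta^{-1/2}.
\]
As $\sd(t,m_t)\ge\sd(t_0,m)$, the operator $\cT\cB$ has norm at most $C\beta^{-1/2}$ for the norm $\sup_\Omega e^{\beta t}\sd^n\|W\|_{s+1}$, independently of $n$. Fix $\beta$ so that this is at most $\frac12$. Then $W=\sum_{j\ge0}(\cT\cB)^j\cT\la m,f\ra$ satisfies the bounds. It also satisfies $W=\cT(\cB W+\la m,f\ra)$, and so solves \eqref{lin} by Step 2.
\end{proof}

\subsection{Construction of the correctors}
We look for a formal series $V=U+W$, with $W=\sum_{k\ge1}\eps^kU_k$, such that
\begin{equation}\label{formal}
\partial_tV+\sL V+\cF_\eps[V]=0\quad\text{on }[0,T]\times\T^d\times\cP,\qquad V(T)=G .
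\end{equation}
The shifts in \eqref{palpha} and \eqref{Feps} act on formal series by
\[
(\sS_\pm F)(m)(z)=\sum_{n\ge0}\frac{(\pm\eps)^n}{n!}D^nF(m)[e_z,\dots,e_z].
\]
If $F$ takes values in $Y$, Lemma \ref{lem.spaces} shows that $z\mapsto D^nF[e_z,\dots,e_z]$ has norm at most $C^n\|D^nF\|$ in $\cX^s(Y)$. Thus $p$ is the diagonal restriction of $\sS_-D_xV$, and has coefficients in $\cX^s$. With $(\alpha,h)$ as in \eqref{palpha}, define the functions of $(x,y)$
\[
(\tilde\alpha,\tilde h)=\sS_+(\alpha,h)-(\alpha_0,h_0)-(\alpha_p,h_p)[D_xW],
\]
where $x$ is the variable of the shift. Subtracting \eqref{ME}, we see that \eqref{formal} is equation \eqref{lin} with $f=f'+f''$, where
\begin{equation}\label{hier}
\begin{split}
f'&=\tilde h(x,x)+\tilde\alpha\cdot D_mU+(\sS_+\alpha-\alpha_0)\cdot D_mW+\eps\tr D_{mm}U(y,y),\\
f''&=\eps\tr D_{mm}W(y,y).
\end{split}
\end{equation}
The coefficient of $\eps^k$ in $f$ involves only $U_0,\dots,U_{k-1}$. We define $U_k$ from it by Proposition \ref{prop.lin}.

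\begin{proposition}\label{prop.gevrey}
The functions $U_k$ are well defined, admissible and real on $\cP$. With $r_0=\frac12re^{-\Gamma T}$, they satisfy $\|U_k\|_{s+1}\le C^{k+1}k!$ on $[0,T]\times\cN_{r_0}$.
\end{proposition}

\begin{proof}
Fix $K\ge1$ and a small $\eta>0$, and set $\varrho=\eta/K$. For a series $F=\sum_{k\ge1}\eps^kF_k$ without constant term, put
\[
[F]=\sum_{k=1}^K\varrho^k\sup_\Omega\sd^{2k-1}\|F_k\| .
\]
Let $A_k=\sup_\Omega\sd^{2k-1}\|U_k\|_{s+1}$ and $w=[W]=\sum_{k\le K}\varrho^kA_k$. No constant below depends on $K$ or $\eta$.

\textbf{Step 1: rules for the bracket.} Suppose that $\|F_k\|\le A\sd^{1-2k}$. On the ball of radius $\sd/2k$ around $m$, this bound increases at most by the factor $(1-\frac1{2k})^{1-2k}\le e$. Cauchy's estimates and polarization give
\begin{equation}\label{cauchy}
\frac1{n!}\|D^nF_k\|\le eA\,\sd^{1-2k}\Big(\frac{2ek}{\sd}\Big)^n .
\end{equation}
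We use \eqref{cauchy}, \eqref{Z} and $\sd\le1$. For series $F,F'$ without constant term, and for small $\eta$, we get
\begin{equation}\label{rules}
[FF']\le C[F][F'],\qquad [F\cdot D_mW]\le CK[F]w,\qquad[\sS_\pm F-F]\le\sum_{n\ge1}e(C\varrho K)^n[F]\le C\eta[F].
\end{equation}
The second estimate is in $\cZ^s$. Its powers of $\sd$ match exactly, since $\sd^{1-2j}\sd^{-2l}=\sd^{1-2(j+l)}$. If $F_0$ is bounded and holomorphic on $\cN_{2r}$, then Cauchy's estimates with radius $r$ give
\begin{equation}\label{rule0}
[\sS_\pm F_0-F_0]\le C\varrho .
\end{equation}

\textbf{Step 2: the source $f'$.} By \eqref{rules} and \eqref{rule0},
\[
[p-D_xU-D_xW]\le C(\varrho+\eta w).
\]
The $n$-linear Taylor coefficient of $\cA$ in $(\eps,p)$, at $(0,D_xU,m)$, has norm at most $C^n$ uniformly on $\Omega$. If $\varrho+w$ is small, we can sum this Taylor series with the product rule in \eqref{rules}. Applying $\sS_+$ afterwards, we get
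\[
[\tilde\alpha]+[\tilde h]\le C(\varrho+\eta w+w^2),\qquad[\sS_+\alpha-\alpha_0]\le C(\varrho+w)
\]
in $\cX^s(\cX^s)$. Since $K\varrho=\eta$, it follows that, in $\cZ^s$,
\[
[f']\le C(\varrho+\eta w+Kw^2).
\]
By Proposition \ref{prop.lin}(1), the contribution of $f'$ to $w$ satisfies the same bound.

\textbf{Step 3: the source $f''$.} By \eqref{Z} and \eqref{cauchy}, the coefficient of $\eps^{k+1}$ in $f''$ is bounded in $\cZ^{s+1}$ by $Ck^2A_k\sd^{-2k-1}$. Proposition \ref{prop.lin}(2), with $n=2k$, shows that it contributes at most $CkA_k$ to $A_{k+1}$. The contribution of $f''$ to $w$ is therefore at most $C\varrho Kw=C\eta w$.

\textbf{Step 4: conclusion.} Suppose that $A_1,\dots,A_{K-1}$ are finite. Steps 2 and 3, applied to $\sum_{1\le k<K}\eps^kU_k$ with $\eta$ small enough, show that $U_K$ is defined and $A_K<\infty$. So all the $U_k$ exist. They are real on $\cP$ by induction.

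Now set $z=Kw$. We have shown that there are constants $C_1\geq1$ and $c_1>0$ such that
\[
z\le C_1(\eta+\eta z+z^2)\qquad\text{whenever }\eta,z\le c_1 .
\]
We may assume that $c_1\le1/(4C_1)$, and then the inequality gives $z\le2C_1\eta$. The quantity $z$ is a polynomial in $\eta$ that vanishes at zero. By continuity, it cannot reach $c_1$ for $\eta\le\eta_0:=c_1/(4C_1)$. Hence $A_K\le(K/\eta_0)^K$. Since $K$ is arbitrary, $K^K\le e^KK!$, and $\sd\ge r_0$ on $\cN_{r_0}$, the result follows.
\end{proof}

\section{Return to the $N$-player games}\label{sec.6}

\subsection{The truncated series}
For $K\ge1$, let $V^K_\eps=\sum_{k=0}^K\eps^kU_k$.

\begin{lemma}\label{lem.res}
There are $C,c_2>0$ such that, for $K\ge1$ and $|\eps|\le c_2/(2K)$, we have $\|V^K_\eps\|_{s+1}\le C$ on $[0,T]\times\cN_{r_0}$, and
\[
\big|\partial_tV^K_\eps+\sL V^K_\eps+\cF_\eps[V^K_\eps]\big|\le C(K|\eps|/c_2)^{K+1}\qquad\text{on }[0,T]\times\T^d\times\cP .
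\]
\end{lemma}

\begin{proof}
We have $k!\le K^{k-1}$ for $1\le k\le K$. For $c_2$ small and complex $|\eps|\le c_2/K$, Proposition \ref{prop.gevrey} therefore gives $\|V^K_\eps-U\|_{s+1}\le C|\eps|$ on $\cN_{r_0}$.

Fix $(t,x,m)$ with $m\in\cP$. By Cauchy's estimates and Lemma \ref{lem.spaces}, the field $p(t,m+\eps e_x)$ built from $V^K_\eps$ is within $C|\eps|$ of $D_xU(t,\cdot,m)$ in $\cX^s$. After decreasing $c_2$, the function $\eps\mapsto\cF_\eps[V^K_\eps](t,x,m)$ is thus defined, holomorphic and bounded by $C$ on $|\eps|\le c_2/K$.

By \eqref{formal}, its Taylor polynomial of degree $K$ is $-(\partial_t+\sL)V^K_\eps$. The quantity to be estimated is therefore the tail of its Taylor series. This tail is at most $C\sum_{k>K}(K|\eps|/c_2)^k$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm.main}}
Part (1) is Proposition \ref{prop.gevrey}. For part (2), let $\eps=1/(N-1)$, and suppose first that $1\le K\le c_2/(2\eps)$. Set
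\[
v^i=V^K_\eps(t,x^i,m^{N,-i}_{\bx}),\qquad\bar\ba=\ba^N(\bx,\diag\bm v).
\]
By Lemmas \ref{lem.exact} and \ref{lem.res}, $\bm v$ has the correct terminal value and solves \eqref{nash} up to errors $E^i$ with
\[
|E^i|\le\delta:=C(K\eps/c_2)^{K+1}\le C\eps^2K^22^{-K}\le CN^{-2}.
\]

The bound on $V^K_\eps$ gives $|\bar a^i|\le C$ and $|D_jv^i|+|D_{ji}v^i|\le C\omega_{i,j}$. Together with \eqref{aN} and $\sum_k\omega_{i,k}\omega_{k,j}\le C\omega_{i,j}$, this yields $|D_j\bar a^i|\le C\omega_{i,j}$. By Schur's test, $\bar\ba$ is Lipschitz in the Euclidean norm, uniformly in $N$. Let $\mathsf Q_{t,t'}$ be the transition operators of the $N$-player diffusion with drift $\bar\ba$. The Bismut--Elworthy--Li formula \cite{EL}, applied to the idiosyncratic noise $\bm W=(W^1,\dots,W^N)$, reads
\[
D\mathsf Q_{t,t'}f\cdot\bm e=\frac1{\sqrt2\,(t'-t)}\,\E\Big[f(\bm X_{t'})\int_t^{t'}(D_{\bx}\bm X_{t''}\,\bm e)\cdot d\bm W_{t''}\Big].
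\]
Since $|D_{\bx}\bm X_{t''}\,\bm e|\le C|\bm e|$, we obtain the dimension-free estimate
\begin{equation}\label{BEL}
\|D\mathsf Q_{t,t'}f\|_\infty\le C(t'-t)^{-1/2}\|f\|_\infty .
\end{equation}

The system \eqref{nash} is semilinear and uniformly parabolic on a torus, with a $C^2$ nonlinearity in $(\bx,D\bm u^N)$. It has a unique classical solution backward from $T$, which continues as long as its gradient is bounded. On its interval of existence, put
\[
w^i=u^{N,i}-v^i,\qquad\ba=\ba^N(\bx,\diag\bm u^N),\qquad\chi(t)=\max_i\|Dw^i(t,\cdot)\|_\infty .
\]
Then $w^i(t)=\int_t^T\mathsf Q_{t,t'}F^i(t')\,dt'$, where
\[
F^i=E^i+L\big(x^i,a^i,m^{N,-i}_{\bx,\ba}\big)-L\big(x^i,\bar a^i,m^{N,-i}_{\bx,\bar\ba}\big)+\sum_j(a^j-\bar a^j)\cdot(D_jv^i+D_jw^i).
\]
By \eqref{aN}, $\max_j|a^j-\bar a^j|\le C\chi$. Also $\sum_j|D_jv^i|\le C$ and $\sum_j|D_jw^i|\le\sqrt N\chi$. So $|F^i|\le\delta+C\chi$ as long as $\chi\le N^{-1/2}$, and \eqref{BEL} gives
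\[
\chi(t)\le C\int_t^T(t'-t)^{-1/2}\big(\delta+\chi(t')\big)dt' .
\]
Hence $\chi\le C\delta$, which is less than $\frac12N^{-1/2}$ for $N\ge N_0$. By continuation, the solution exists on $[0,T]$, and $\|w^i\|_\infty+\|Dw^i\|_\infty\le C\delta$. We estimate the term $\eps^KU_K$ by part (1) and use $K^K\le e^KK!$. This proves \eqref{main} for $K\le c_2/(2\eps)$.

If $K>c_2/(2\eps)$, choose $C'$ so large that $C'K\eps\ge1$. The function $u^{N,i}$ and each of the $K$ terms subtracted from it are then bounded, together with their gradients, by $C(C'K\eps)^K$, after enlarging $C'$ if necessary. So \eqref{main} holds with a larger constant. \qed

\subsection{Proof of Theorem \ref{thm.sub}}
Fix $K,N,i,t,\bx$, and write $m=m^{N,-i}_{\bx}$. Let $M\ge N_0$ be large, and let $MK\le n\le N-1$. Choose a set $S$ of $n$ opponents uniformly at random, and let $m^S$ be their empirical measure. By \eqref{main},
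\[
\Big|\bar u^{N,i}_n-\sum_{k<K}n^{-k}\,\E\,U_k(t,x^i,m^S)\Big|\le C(C/M)^K .
\]

Each Fourier coefficient of $m^S-m$ is a centered average of $n$ bounded samples. Hoeffding's tail bound $Ce^{-cnz^2}$ for such averages remains valid for sampling without replacement \cite{Hoe}. Their $L^{2K}$ norms are thus at most $C\sqrt{K/n}$, and Minkowski's inequality gives
\[
\E\|m^S-m\|_{-s}^{2K}\le(CK/n)^K\le(C/M)^K .
\]
Replace each $U_k(t,x^i,\cdot)$ by its Taylor polynomial of degree $2K-1$ at $m$. The segment from $m$ to $m^S$ lies in $\cP$, so Theorem \ref{thm.main}(1) bounds the Taylor remainder by $C^{k+1}k!\,r_0^{-2K}\|m^S-m\|_{-s}^{2K}$. For large $M$ we have $\sum_{k<K}C^{k+1}k!\,n^{-k}\le2C$. The total error is therefore again at most $C(C/M)^K$.

The probability that $b$ given opponents all belong to $S$ is a polynomial of degree $b$ in $n$. Expanding a $j$-linear form at $(m^S,\dots,m^S)$, we see that its expectation is a polynomial in $1/n$ of degree at most $j$. Hence there is a polynomial $P$ of degree less than $3K$, independent of $n$, such that
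\begin{equation}\label{poly}
|\bar u^{N,i}_n-P(1/n)|\le C(C/M)^K,\qquad MK\le n\le N-1 .
\end{equation}

There are $3K$ nodes $1/n_j$, so $P(z)=\sum_j\theta_j(z)P(1/n_j)$. For $0\le z\le1/(4MK)$ we have $|z-1/n_l|\le1/n_l$, and therefore
\[
\sum_j|\theta_j(z)|\le\sum_j\prod_{l\ne j}\frac j{|l-j|}\le\sum_j\frac{(4K)^{3K-1}}{(j-K-1)!\,(4K-j)!}=\frac{(8K)^{3K-1}}{(3K-1)!}\le e^{8K}.
\]
Apply \eqref{poly} at the nodes and at $n=N-1$, where $\bar u^{N,i}_{N-1}=u^{N,i}$. The left side of \eqref{subN} is then at most $C(Ce^8/M)^K$, with $C$ independent of $M$. Taking $M\ge2Ce^8$ proves \eqref{subN}.

Letting $N\to\infty$ with $m^{N,-i}_{\bx}\to m$ and $K$ fixed gives \eqref{subMF}. The proof for the gradients is the same, with $D_xU_k$ in place of $U_k$. \qed

\section{Optimality of the estimates}\label{sec.7}

Both obstructions in Proposition \ref{prop.sharp} already appear in a game whose equilibrium controls vanish.

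\begin{proof}[Proof of Proposition \ref{prop.sharp}]
Take $\sigma_0=0$, $L=\frac12|a|^2$ and $G(x,m)=1/\la m,\psi\ra$, with $\psi(x)=2+\cos x_1$. Both assumptions hold, and $G$ is Lasry--Lions monotone because it does not depend on $x$. With $n=N-1$, the solution of \eqref{nash} is
\[
u^{N,i}(t,\bx)=\E\Big[\frac n{\sum_{j\ne i}\psi(x^j+\sqrt2\,W^j_{T-t})}\Big].
\]
Indeed, this function solves the backward heat equation, and $D_iu^{N,i}=0$.

Let $\varphi(z)=\E\exp(-z\psi(\sqrt2\,W^1_T))$, an entire function of exponential type. The map $z\mapsto-\log\varphi(z)$ is an analytic diffeomorphism of $[0,\infty)$, with derivative in $[1,3]$. Denote its inverse by $\gamma$. Then
\[
u^{N,i}(0,\bm0)=n\int_0^\infty\varphi(z)^n\,dz=n\int_0^\infty e^{-n\zeta}\gamma'(\zeta)\,d\zeta .
\]
Watson's lemma and \eqref{main} give $U_k(0,0,\delta_0)=\gamma^{(k+1)}(0)$.

If (1) failed, $\gamma$ would extend to a nonconstant entire function with $\varphi(\gamma(\zeta))=e^{-\zeta}$. It would omit every zero of $\varphi$, so by Picard's theorem $\varphi$ would vanish at one point at most. By Hadamard's theorem, $\varphi$ would be a polynomial times an exponential. But $\psi(\sqrt2\,W^1_T)$ has a density, so $\varphi$ tends to zero at both ends of the imaginary axis. No nonzero polynomial times an exponential does so. This proves (1).

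For (2), consider $m=\frac{1+z}2\delta_0+\frac{1-z}2\delta_{(\pi,0,\dots,0)}$ with $z\in[-1,1]$. Then $G(0,m)=1/(2+z)$, while $\int f\,dm^{\otimes n}$ is a polynomial in $z$ of degree at most $n$. By Chebyshev's formula \cite{Akh}, for $b>1$ the best uniform approximation of $1/(b+z)$ on $[-1,1]$ by such polynomials has error $(b-\sqrt{b^2-1})^n/(b^2-1)$. Taking $b=2$ completes the proof.
\end{proof}

\end{document}
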